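# One acceptance test for many moves: efficiency bounds for individual adaptation and other Metropolis–Hastings samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual adaptation sampler for Bayesian variable selection proposes many additions and deletions at once, at the cost of one likelihood evaluation. Its design rests on the belief that such a move, if accepted reasonably often, is worth as much as making the changes one at a time. We prove a version of this principle on a general state space, for any target and any proposal with a finite, non-zero Hastings ratio. Suppose that a geometric number of proposal steps is followed by one acceptance test, which is passed with probability at least $\tau$ from every state. Then the Dirichlet form is at least $c\tau^2/\log(e/\tau)$ times that of the chain which tests every step. The constant $c$ is universal and the exponent 2 is best possible. A second sampler needs no acceptance assumption. It draws its mean path length from $J$ powers of two and matches, up to a factor $O(J^2)$, the stepwise chain accelerated at each state by a local scale which is never computed. In variable selection we bound the harmonic mean of this scale in terms of posterior mutual information. For every posterior, the bound is best when the ratios of addition to deletion probabilities equal the posterior inclusion odds. All results concern kernels whose tuning parameters are no longer being adapted.

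## 1 Introduction

In a linear regression with $p$ candidate variables, a model is a vector $\gamma\in\{0,1\}^p$ which records the variables used. Under a conjugate prior the marginal likelihood is explicit, and inference reduces to sampling from
$$
\pi(\gamma)\propto p(y\mid\gamma)\,p(\gamma).
$$
Evaluating $p(y\mid\gamma)$ is the expensive operation, and the simplest samplers do it once for every variable that they try to add or delete.

Griffin, Łatuszyński and Steel (2014) introduced *individual adaptation* (IA) to make better use of each evaluation. Independently for each $j$, an excluded variable is proposed for addition with probability $A_j$ and an included variable for deletion with probability $D_j$. The whole move receives one Metropolis–Hastings test, and the $2p$ probabilities are adapted towards a prescribed acceptance rate. They report large gains in effective sample size. They also observe that $A_j/D_j$ settles near $\psi_j/(1-\psi_j)$, where $\psi_j$ is the posterior inclusion probability (PIP). This ratio is built into later algorithms (Griffin et al., 2021; Staerk et al., 2021).

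Does an acceptable move of $m$ variables really do the work of $m$ single moves? For product targets, optimal scaling theory answers questions of this kind (Roberts et al., 1997; Roberts, 1998). Under dependence the answer is not obvious. A long move might be accepted mainly when it achieves nothing useful, and rejected whenever it heads for a bottleneck. The mixing bounds of Yang et al. (2016) and Zhou et al. (2022) do not address this, since they concern local moves.

The closest positive results are for Euclidean spaces. Andrieu et al. (2024) bound the spectral gaps of the random walk and Crank–Nicolson samplers using isoperimetry and a lower bound on the acceptance probability; see also Liu and Tong (2026). The preprint arXiv:2612.42881 transfers Poincaré inequalities from diffusions to Metropolis chains through a smoothing operator. We also smooth the test function, but we have no diffusion to compare with, and our proposals from neighbouring states need not overlap.

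A single test after many steps of a general reversible chain is the surrogate transition method of Liu (2001), which Lykkegaard et al. (2023) extended to random lengths. Kutri and Scheichl (2026) study mixing times for a surrogate-based sampler. Kim and Rao (2026) show that a Metropolis chain inherits a spectral gap from a reversible proposal under bounds on the density ratio. Grazzi et al. (2026) show that randomising the step size preserves spectral gaps and makes a sampler robust to a poor global scale.

This paper proves two general comparisons between testing once and testing every step. The first (Theorems 1 and 2) says that acceptance bounded below at every state is enough to obtain the full gain, up to a constant. It needs no metric, smoothness, independence or bound on a density ratio. It compares Dirichlet forms, so it controls the spectral gap and every asymptotic variance.

The second (Theorem 3) has no acceptance assumption. It shows that randomising over scales competes with a *state-dependent* choice of scale. This is more than competing with the best global scale, which any such mixture does trivially. Choosing scales locally is the aim of algorithms such as that of Biron-Lattes et al. (2024). We know of no earlier result of either kind for general proposals.

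The paper is organised as follows. Section 2 defines the samplers. Section 3 treats a single scale and Section 4 treats scales which vary with the state. Section 5 applies the results to variable selection and Section 6 concludes. The proofs are in the Appendix.

## 2 Samplers with one acceptance test

Let $\pi$ be a probability distribution on a standard Borel space $E$ and let $Q$ be a proposal kernel. Our standing assumption is that the Hastings ratio is finite and non-zero, so that
$$
\pi(dy)Q(y,dx)=e^{\ell(x,y)}\,\pi(dx)Q(x,dy) \tag{1}
$$
for a real function $\ell$ with $\ell(y,x)=-\ell(x,y)$.

Let $X_0,X_1,\dots$ be a chain with kernel $Q$, and put $\Lambda_k=\sum_{i=1}^k\ell(X_{i-1},X_i)$. The **$k$-step sampler** $P_k$ proposes $X_k$ and accepts it with probability $1\wedge e^{\Lambda_k}$. We write
$$
K_k(x,B)=\mathrm E_x\big[(1\wedge e^{\Lambda_k})\mathbf 1\{X_k\in B\}\big],\qquad a_k(x)=K_k(x,E)
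$$
for its accepted part and its acceptance probability. A proposal to stay in place counts as accepted.

If $X_0\sim\pi$, then by (1) the law of the reversed path has density $e^{\Lambda_k}$ with respect to the law of the path. Hence $K_k$ and $P_k$ are $\pi$-reversible. The kernel $P_1$ is the usual Metropolis–Hastings algorithm.

If $Q$ is reversible for some measure $\mu$, then $\Lambda_k$ telescopes. In that case $P_k$ is the usual algorithm with proposal $Q^k$, and it needs one evaluation of $d\pi/d\mu$ however large $k$ is. This covers IA and surrogate transitions.

For $m>0$, let $N_m$ be geometric on $\{0,1,\dots\}$ with mean $m$. The **geometric sampler**, its acceptance probability and its **stepwise counterpart** are
$$
\bar P_m=\mathrm E\,P_{N_m},\qquad \bar a_m=\mathrm E\,a_{N_m},\qquad R_m=\mathrm E\,P_1^{N_m}=\{I+m(I-P_1)\}^{-1}.
$$
Both kernels make $m$ proposals on average. The first uses one test and the second tests every proposal.

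For a $\pi$-reversible kernel $P$, let $\mathcal E(P,g)=\langle g,(I-P)g\rangle_\pi$ and $\operatorname{gap}(P)=\inf_g\mathcal E(P,g)/\operatorname{Var}_\pi(g)$. For centred $g$, the asymptotic variance of ergodic averages has the standard representation
$$
\operatorname{var}(g,P)=2\sup_f\{2\langle g,f\rangle_\pi-\mathcal E(P,f)\}-\|g\|_\pi^2 . \tag{2}
$$
Minimising a quadratic gives
$$
\mathcal E(R_m,g)=\min_v\big\{\|g-v\|_\pi^2+m\,\mathcal E(P_1,v)\big\}. \tag{3}
$$

## 3 Efficiency of the algorithms

For $0<\tau<1$ define
$$
C_\tau=164\,\tau^{-2}\log(e/\tau^2),
$$
and write $\operatorname{osc}(g)=\sup g-\inf g$.

**Theorem 1.** *Assume (1), and let $m>0$.*

*(i) If $\bar a_m(x)\ge\tau$ for all $x$, then for every $g\in L^2(\pi)$,*
$$
\mathcal E(\bar P_m,g)\ \ge\ C_\tau^{-1}\,\mathcal E(R_m,g).
$$

*(ii) With no assumption on $\bar a_m$, every bounded $g$ satisfies*
$$
\mathcal E(R_m,g)\ \le\ C_\tau\,\mathcal E(\bar P_m,g)+m\,\pi(\bar a_m<\tau)\operatorname{osc}(g)^2 .
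$$

*(iii) Suppose that, when $X_0\sim\pi$, the proposed state $X_{N_m}$ has density at most $\Omega$ with respect to $\pi$. Then $\mathcal E(\bar P_m,g)\le\Omega\,\mathcal E(R_m,g)$ for every $g\in L^2(\pi)$.*

In particular, (i) gives
$$
\frac1{\operatorname{gap}(\bar P_m)}\le C_\tau\Big(1+\frac1{m\operatorname{gap}(P_1)}\Big).
$$
As long as acceptance is maintained, the guaranteed efficiency grows linearly with the path length until it is comparable with that of independent sampling. Part (iii) shows that a much larger gain is possible only if the proposal puts much more mass than the target somewhere.

The dependence on $\tau$ is sharp up to the logarithm.

**Example 1.** Let $E=\{0,1\}\times\{-1,1\}$. The kernel $Q$ redraws the first coordinate from Bernoulli$(\tau)$. If its old and new values are both 1, the sign is reversed with probability $\tau^2$. Under $\pi$, let the first coordinate be Bernoulli$(1-\epsilon)$, with $\epsilon<1-\tau$, and let the sign be independent and uniform. Take $m=\tau^{-3}$ and let $g$ be the sign.

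Paths ending with first coordinate 1 are always accepted, so $\bar a_m\ge\tau$. Given the path length, each interior step reverses the sign on such a path with probability $\tau^5$. The first and last steps do so with probability at most $\tau^2$ each. Hence
$$
\limsup_{\epsilon\to0}\mathcal E(\bar P_m,g)\le2(m\tau^5+2\tau^2)=6\tau^2 .
$$
Restricting (3) to the two states with first coordinate 1 gives $\mathcal E(R_m,g)\ge\frac23(1-\epsilon)$. So no constant smaller than $\tau^{-2}/9$ can replace $C_\tau$ in (i).

The original IA sampler has a fixed scale, and the next result covers that case.

**Theorem 2.** *Let $Q$ be reversible and positive semidefinite with respect to a $\sigma$-finite measure $\mu$, and let $\pi$ have a positive density with respect to $\mu$. If $a_k(x)\ge\tau$ for all $x$ and all $k\le n$, then for every $g\in L^2(\pi)$,*
$$
\mathcal E(P_n,g)\ \ge\ \frac{\tau}{16C_\tau}\,\mathcal E(R_n,g)\ \ge\ \frac{\tau}{32C_\tau}\,\mathcal E(P_1^n,g).
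$$

## 4 Targets without a common scale

Long moves may be acceptable in some parts of the space and not in others. Fix an integer $J\ge1$ and define the **multi-scale sampler**
$$
P^\star=\frac1J\sum_{i=0}^{J-1}\bar P_{2^i}.
$$
It uses one test per iteration, and its choice of scale ignores the current state.

To describe its performance, let
$$
r(x)=\int Q(x,dy)\,\big(1-1\wedge e^{\ell(x,y)}\big)^2
$$
be the mean *squared* rejection probability of one step. The **local scale** $m(x)$ is the largest $2^j$, with $0\le j<J$, such that
$$
2^j\,r(x)\le1\qquad\text{and}\qquad \bar a_{2^i}(x)\ge\tfrac12\quad\text{for all }i\le j. \tag{4}
$$
The value $j=0$ always qualifies, because $N_1=0$ with probability $1/2$. Informally, both conditions ask that the log acceptance ratio of a path of length $2^j$ be of order one. Put $m(x,y)=m(x)\wedge m(y)$ and
$$
\mathcal E_{\rm loc}(v)=\frac12\int\pi(dx)P_1(x,dy)\,m(x,y)\,\{v(y)-v(x)\}^2 .
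$$
This is the Dirichlet form of the stepwise chain with each transition accelerated by its local scale.

**Theorem 3.** *There is a universal constant $C$ such that, whenever (1) holds, the following are true.*

*(i) For every $g\in L^2(\pi)$,*
$$
\min_v\big\{\|g-v\|_\pi^2+\mathcal E_{\rm loc}(v)\big\}\ \le\ CJ^2\,\mathcal E(P^\star,g).
$$

*(ii) Suppose that $g=(I-P_1)\hat g$ with $\hat g\in L^2(\pi)$, and put $\Gamma_g(x)=\int P_1(x,dy)\{\hat g(y)-\hat g(x)\}^2$. Then*
$$
\operatorname{var}(g,P^\star)\le2CJ^2\Big\{\|g\|_\pi^2+\int\frac{\Gamma_g(x)}{m(x)}\,\pi(dx)\Big\}.
$$

*(iii) The local scale satisfies*
$$
\int\frac{\pi(dx)}{m(x)}\le2^{1-J}+16J\,\pi(r).
$$

Part (i) is the analogue of Theorem 1(i) with $m$ in (3) replaced by the local scale. To interpret (ii), note that $\operatorname{var}(g,P_1)=\pi(\Gamma_g)-\|g\|_\pi^2$. Each state's contribution to the stepwise variance is divided by that state's own scale. Part (iii) bounds the harmonic mean of the scale using only a stationary average of the one-step chain.

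## 5 Applications

Throughout this section, $\pi$ is any positive distribution on $\{0,1\}^p$.

### 5.1 Individual adaptation

Given rates $\alpha_j,\delta_j>0$, let $\eta(s)$ be the IA tuning
$$
A_j(s)=\frac{\alpha_j}{\alpha_j+\delta_j}\big(1-e^{-s(\alpha_j+\delta_j)}\big),\qquad
D_j(s)=\frac{\delta_j}{\alpha_j+\delta_j}\big(1-e^{-s(\alpha_j+\delta_j)}\big),
$$
with proposal $q_{\eta(s)}$ and kernel $P_{\eta(s)}$. Every positive tuning with $A_j+D_j<1$ for all $j$ equals $\eta(1)$ for unique rates.

Our benchmark is the **single-flip process**, with generator $L$. It proposes to add variable $j$ at rate $\alpha_j$ and to delete it at rate $\delta_j$, and it tests each proposal separately. Let $\lambda$ be its spectral gap. For centred $g$, let $\sigma^2(g)=2\langle g,(-L)^{-1}g\rangle_\pi$ be its asymptotic variance per unit time. At stationarity, one unit of time costs on average
$$
M=\sum_j\{(1-\psi_j)\alpha_j+\psi_j\delta_j\}
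$$
likelihood evaluations.

**Corollary 1.** *(i) Suppose that, for every $0<s\le1$, the kernel $P_{\eta(s)}$ accepts with probability at least $\tau$ from every model. Then $P=P_{\eta(1)}$ satisfies, with $C'=16C_\tau/\tau$ and for every centred $g$,*
$$
\frac1{\operatorname{gap}(P)}\le C'\Big(1+\frac1\lambda\Big),\qquad
\operatorname{var}(g,P)\le C'\{2\operatorname{Var}_\pi(g)+\sigma^2(g)\}.
$$

*(ii) Let $P=\int_0^\infty e^{-s}P_{\eta(s)}\,ds$, with acceptance probability $\bar a$. If $\bar a\ge\tau$ everywhere, the same bounds hold with $C'=C_\tau$.*

*(iii) For the kernel in (ii), with no assumption on $\bar a$, all $g$ and $t\in\mathbb N$ satisfy*
$$
\operatorname{Var}_\pi(P^tg)\le \exp\Big\{-\frac{t}{C_\tau(1+1/\lambda)}\Big\}\operatorname{Var}_\pi(g)
+\Big(1+\frac1\lambda\Big)\Big\{\sum_j(\alpha_j+\delta_j)\Big\}\,\pi(\bar a<\tau)\operatorname{osc}(g)^2 .
$$

Under the acceptance assumption, one IA evaluation therefore does the work of $M$ single-flip evaluations, up to a constant and the independent-sampling term. No condition is placed on the design matrix or the prior. Part (iii) allows the assumption to fail on a set of sufficiently small posterior probability.

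### 5.2 Posterior inclusion odds

Fix $\mu_1,\dots,\mu_p\in(0,1)$ and take $\alpha_j=\mu_j$ and $\delta_j=1-\mu_j$. Let $Q$ choose $j$ uniformly and redraw $\gamma_j$ from Bernoulli$(\mu_j)$, and let $J=\lceil\log_2p\rceil+1$. Then $P^\star$ is the following **multi-scale IA algorithm**:

1. Draw $i$ uniformly from $\{0,\dots,J-1\}$ and $\xi\sim\mathrm{Exp}(1)$, and set $\zeta=1-\exp(-2^i\xi/p)$.
2. Make one IA step with $A_j=\zeta\mu_j$ and $D_j=\zeta(1-\mu_j)$.

Define
$$
\mathcal I(\mu)=\sum_j\mathrm{MI}(\gamma_j;\gamma_{-j})+\sum_j\mathrm{KL}(\psi_j\,\|\,\mu_j),
$$
where MI is mutual information under $\pi$ and KL is the divergence between Bernoulli laws.

For centred $g$, let $\kappa_g$ be the smallest $\kappa\ge1$ such that
$$
\pi\big\{(\Gamma_g-\kappa\,\pi(\Gamma_g))_+\big\}\le\pi(\Gamma_g)/p .
$$
This measures how far the single-flip variance of $g$ is produced by rare models. It is $O(\log p)$ if $\Gamma_g/\pi(\Gamma_g)$ has a uniformly exponential tail.

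**Corollary 2.** *For every positive $\pi$ and every $\mu$,*
$$
\sum_\gamma\pi(\gamma)\frac p{m(\gamma)}\le1+32J\,\mathcal I(\mu).
$$
*Moreover, for a universal constant $C''$ and every centred $g$,*
$$
\operatorname{var}(g,P^\star)\le C''J^2\big[\operatorname{Var}_\pi(g)+\kappa_g\{1+J\,\mathcal I(\mu)\}\,\sigma^2(g)\big].
$$

Apart from logarithms and $\kappa_g$, the cost of one unit of single-flip time falls from $M$ evaluations to $1+\mathcal I(\mu)$. The unique minimiser of $\mathcal I$ is $\mu=\psi$, that is,
$$
A_j/D_j=\psi_j/(1-\psi_j).
$$
This supports the ratio found by Griffin et al. (2014) under arbitrary dependence. We claim that it optimises the bound on the local scale, not that it minimises every variance.

The factor $\mathcal I(\mu)$ cannot be removed.

**Example 2.** Let the indicators form $p/2$ independent pairs. Within a pair, each indicator is uniform and the two agree with probability $(1+\rho)/2$, where $0<\rho\le1/2$. Take $\mu_j=1/2$ and let $g$ be $\log\pi$, centred. Both $\mathcal I(\mu)$ and $\operatorname{Var}_\pi(g)$ are of order $p\rho^2$.

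Under $L$, a pair starts to agree at rate 1 and stops at rate $(1-\rho)/(1+\rho)$. So $g$ is an eigenfunction, $\sigma^2(g)=(1+\rho)\operatorname{Var}_\pi(g)$ and $\kappa_g\le3$.

We now use the argument of Caracciolo et al. (1994). For any Metropolis kernel $P$ with a symmetric proposal, counting only downhill moves gives $\mathcal E(P,g)\le\sup_{t>0}t^2e^{-t}=4/e^2$. Taking $f$ proportional to $g$ in (2) yields
$$
\operatorname{var}(g,P)\ge\operatorname{Var}_\pi(g)\big\{\tfrac12e^2\operatorname{Var}_\pi(g)-1\big\}.
$$
When $p\rho^2$ is large, this matches Corollary 2 up to a factor of order $J^3$.

## 6 Discussion

The practice of enlarging a move until its acceptance probability falls is usually justified through product targets. For proposals built by iterating a smaller move, Theorems 1 and 2 show that the linear gain holds for every target, provided acceptance is controlled at each state. When it is not, Theorem 3 recovers the gain state by state at a logarithmic price.

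There are three limitations. The constants are far too large to identify a numerically optimal acceptance rate. The bounds are relative to the stepwise chain, so they give no credit for jumps between modes that it cannot connect. Finally, we have not bounded the time needed to learn the tuning parameters, although Corollary 2 quantifies the effect of inaccurate PIPs on the local scale. We do not know whether the factor $J^2$ in Theorem 3 can be reduced to $J$.

## A Proofs

### A.1 An extended chain

We use two classical devices, the slice variable (see Neal, 2003) and the Doob, or ground state, transform. They give a smoothed version of $g$ on each slice. The main work is to join these functions across slices (Lemma 3) and across scales (Theorem 3).

On $E\times\mathbb R$, with points $z=(x,w)$, let $\nu(dz)=\pi(dx)e^{-w}dw$. Let $\tilde Q$ move $(x,w)$ to $(y,w+\ell(x,y))$, where $y\sim Q(x,\cdot)$. By (1) and the substitution $w'=w+\ell(x,y)$, the kernel $\tilde Q$ is $\nu$-reversible. Unmarked inner products and norms are those of $L^2(\nu)$. Functions on $E$ are regarded as functions of $z$.

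For a $\nu$-reversible kernel $T$ and a weight $u\ge0$, put
$$
\mathcal D_u(T,F)=\frac12\int\nu(dz)T(z,dz')\,u(z)u(z')\{F(z')-F(z)\}^2 .
$$
We abbreviate $\mathcal D_u(F)=\mathcal D_u(\tilde Q,F)$ and $\mathcal D=\mathcal D_1$, and write $\nabla F=F(z')-F(z)$ along a transition of $\tilde Q$. For $u\in L^2(\nu)$ and bounded $F$, expanding the square gives
$$
\mathcal D_u(T,F)=\langle uF^2,Tu\rangle-\langle uF,T(uF)\rangle,\qquad
\mathcal D(uF)=\mathcal D_u(F)+\langle uF^2,(I-\tilde Q)u\rangle. \tag{5}
$$

Fix a bounded $g$ on $E$ and a number $\beta>1$. Let $\phi(z)=1\wedge e^{\beta w}$, so that $\int\phi\,e^{-w}dw=\beta/(\beta-1)$. Bounding either factor by 1 shows that
$$
\int\phi(w)\phi(w+\Lambda)e^{-w}dw\le\frac\beta{\beta-1}(1\wedge e^\Lambda).
$$
Hence
$$
\mathcal D_\phi(\tilde Q^k,g)\le\frac\beta{\beta-1}\,\mathcal E(P_k,g). \tag{6}
$$

Call $(S,S',m)$ *admissible* if $S$ and $S'$ are mixtures of powers of $\tilde Q$ such that
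$$
m(I-\tilde Q)S=I-S',\qquad S\le2S'\ \text{ as kernels}.
$$
The main example is $S=S'=\mathrm E\,\tilde Q^{N_m}=\{I+m(I-\tilde Q)\}^{-1}$. For an admissible triple, write $S=\mathrm E\,\tilde Q^N$ and define
$$
u=S\phi,\qquad v=\frac{S(\phi g)}{u},\qquad
B=m\mathcal D_u(v)+\langle u\phi,(g-v)^2\rangle,
$$
$$
\mathcal N(F)=m\mathcal D_u(F)+\langle u\phi,F^2\rangle .
$$
The function $u$ is positive and lies in $L^2(\nu)$, and $v$ is bounded. Also $u(x,w)=\mathrm E_x\phi(w+\Lambda_N)$ is non-decreasing in $w$. Jensen's inequality gives
$$
u(x,w)\ge\{\mathrm E\,a_N(x)\}^\beta\qquad\text{for }w\ge0. \tag{7}
$$

**Lemma 1.** *We have $B\le\mathcal D_\phi(S,g)+\mathcal D_\phi(SS',g)$. If $S'=S$, then $B=\mathcal D_\phi(S,g)$.*

*Proof.* Let $V=S(\phi g^2)-uv^2$, which is non-negative by the Cauchy–Schwarz inequality. By (5) and admissibility,
$$
\begin{aligned}
m\mathcal D_u(v)&=\langle S(\phi g),(I-S')(\phi g)\rangle-\langle S(\phi g^2)-V,(I-S')\phi\rangle\\
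&=\mathcal D_\phi(SS',g)-\mathcal D_\phi(S,g)+\langle V,\phi\rangle-\langle V,S'\phi\rangle .
\end{aligned}
$$
Moreover,
$$
\langle u\phi,(g-v)^2\rangle+\langle V,\phi\rangle=\langle\phi,\;ug^2-2gS(\phi g)+S(\phi g^2)\rangle=2\mathcal D_\phi(S,g).
$$
Combining the two identities,
$$
B=\mathcal D_\phi(S,g)+\mathcal D_\phi(SS',g)-\langle V,S'\phi\rangle .
$$
The subtracted term is non-negative. If $S'=S$, it equals $\langle S(\phi g^2),S\phi\rangle-\|S(\phi g)\|^2=\mathcal D_\phi(S^2,g)$. ∎

The next lemma converts a weighted energy into an unweighted one, with no pointwise smoothness of $u$.

**Lemma 2.** *Let $\theta>0$ and $\chi=1\wedge(u/\theta)$. For bounded $F$,*
$$
m\mathcal D(\chi F)+\|\chi F\|^2\le3\theta^{-2}\mathcal N(F).
$$

*Proof.* We have $m(I-\tilde Q)u=\phi-S'\phi\le\phi-u/2$. So (5) gives $m\mathcal D(uF)+\frac12\|uF\|^2\le\mathcal N(F)$, and therefore
$$
m\mathcal D(uF)+\|uF\|^2\le2\mathcal N(F). \tag{8}
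$$
Take two points and mark values at the second by a prime, ordered so that $u\le u'$. By concavity of $t\mapsto t\wedge\theta$, there are $0\le c_2\le c_1\le1$ with $\theta\chi=c_1u$ and $\theta(\chi'-\chi)=c_2(u'-u)$. Then
$$
\theta(\chi'F'-\chi F)=c_2(u'F'-uF)+(c_1-c_2)\,u(F'-F).
$$
The coefficients are non-negative and sum to at most 1, so
$$
\theta^2(\chi'F'-\chi F)^2\le(u'F'-uF)^2+uu'(F'-F)^2 .
$$
Thus $\theta^2\mathcal D(\chi F)\le\mathcal D(uF)+\mathcal D_u(F)$. The lemma follows from this, $\theta\chi\le u$ and (8). ∎

**Lemma 3.** *Let $G=\{x:\mathrm E\,a_N(x)\ge\tau\}$. Then*
$$
\mathcal E(R_m,g)\le60\,\tau^{-2\beta}B+m\,\pi(G^c)\operatorname{osc}(g)^2 .
$$

*Proof.* Put $\theta=\tau^\beta$ and $v^+(x,w)=v(x,w+1)$. The shift $w\mapsto w+1$ commutes with $\tilde Q$, and applying it to an integrand multiplies its $\nu$-integral by $e$. Since $u$ and $\phi$ are non-decreasing in $w$,
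$$
m\mathcal D_u(v^+)+\langle u\phi,(g-v^+)^2\rangle\le eB .
$$
The triangle inequality gives $\mathcal N(v-v^+)\le(1+\sqrt e)^2B$. By Lemma 2, the function $H=\chi\,(v-v^+)$ satisfies
$$
m\mathcal D(H)+\|H\|^2\le3(1+\sqrt e)^2\theta^{-2}B. \tag{9}
$$

For $x\in G$ and $b\ge0$, define
$$
\bar v(x)=\int_b^{b+1}v(x,w)\,dw+\int_{-\infty}^bH(x,w)\,dw. \tag{10}
$$
The second integral converges for almost every $x$, since $H\in L^2(\nu)$. By (7), $\chi(x,w)=1$ for $w\ge0$. The right side of (10) therefore has derivative $v(x,b+1)-v(x,b)+H(x,b)=0$ in $b$. So $\bar v(x)$ does not depend on the choice of $b\ge0$.

Taking $b=0$ and using Cauchy–Schwarz with $\int_{-\infty}^1e^wdw=e$, we obtain
$$
\{g(x)-\bar v(x)\}^2\le e\int\big\{\theta^{-2}u\phi\,(g-v)^2+H^2\big\}e^{-w}dw .
$$

Now let $x,y\in G$, $\ell=\ell(x,y)$ and $b=\max(0,-\ell)$. Use (10) with $b$ at $x$ and with $b+\ell$ at $y$. With $z=(x,w)$ and $z'=(y,w+\ell)$,
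$$
\bar v(y)-\bar v(x)=\int_b^{b+1}\nabla v\,dw+\int_{-\infty}^b\nabla H\,dw .
$$
For $w\ge b$ we have $u(z)u(z')\ge\theta^2$. Also $e^{-b}=1\wedge e^\ell$. Cauchy–Schwarz gives
$$
(1\wedge e^\ell)\{\bar v(y)-\bar v(x)\}^2\le e\int\big\{\theta^{-2}u(z)u(z')(\nabla v)^2+(\nabla H)^2\big\}e^{-w}dw .
$$

Integrating the two estimates and applying (9),
$$
\int_G(g-\bar v)^2d\pi+\frac m2\int_{G\times G}\pi(dx)P_1(x,dy)\{\bar v(y)-\bar v(x)\}^2
\le e\{1+3(1+\sqrt e)^2\}\theta^{-2}B\le60\,\theta^{-2}B .
$$
Truncating $\bar v$ to $[\inf g,\sup g]$ does not increase the left side. Do so, and set $\bar v=g$ off $G$. Transitions with an endpoint outside $G$ add at most $m\pi(G^c)\operatorname{osc}(g)^2$. Inserting $\bar v$ in (3) completes the proof. ∎

### A.2 Proofs of the efficiency results

All quadratic forms below are continuous on $L^2(\pi)$, so it suffices to prove inequalities between them for bounded functions.

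**Proof of Theorem 1.** Take $S=S'=\mathrm E\,\tilde Q^{N_m}$ and $\beta=1+1/\log(\tau^{-2})$. Then
$$
\tau^{-2\beta}=e\tau^{-2},\qquad \frac{\beta}{\beta-1}=\log(e/\tau^2).
$$
Lemma 1 and (6) give $B\le\log(e/\tau^2)\,\mathcal E(\bar P_m,g)$. Since $60e<164$, Lemma 3 proves (ii), and (i) follows.

For (iii), use instead $\phi=\mathbf 1\{w\ge0\}$ and $u=S\phi$, so that $\mathcal D_\phi(S,g)=\mathcal E(\bar P_m,g)$. Let $f$ be a bounded function on $E$. By (5) and positive definiteness of $S$,
$$
m\mathcal D_u(f)+\langle u\phi,f^2\rangle=\langle uf,S^{-1}(uf)\rangle\ge2\langle uf,\phi g\rangle-\langle\phi g,S(\phi g)\rangle .
$$
Rearranging,
$$
\mathcal E(\bar P_m,g)\le\langle u\phi,(g-f)^2\rangle+m\mathcal D_u(f).
$$
Since $u\le1$, the first term is at most $\|g-f\|_\pi^2$.

Next, $\int u(x,w)e^{-w}dw=\mathrm E_xe^{\Lambda_{N_m}}$. By path reversal this is the density of the proposed state, so it is at most $\Omega$. Bounding either factor by 1 gives
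$$
\int u(x,w)\,u(y,w+\ell)\,e^{-w}dw\le\Omega\,(1\wedge e^\ell).
$$
Hence $\mathcal D_u(f)\le\Omega\,\mathcal E(P_1,f)$. As $\Omega\ge1$, minimising over $f$ and using (3) proves (iii). ∎

**Proof of Theorem 2.** We first show that
$$
\mathcal E(P_k,g)\le(2/\tau)\,\mathcal E(P_n,g)\qquad\text{for }0\le k\le n. \tag{11}
$$
With $f=d\pi/d\mu$,
$$
\langle g,K_kg\rangle_\pi=\int_0^\infty\big\langle g\mathbf 1_{f>s},\,Q^k(g\mathbf 1_{f>s})\big\rangle_\mu\,ds\ge0 .
$$
So the Markov kernel $K_k/a_k$ is self-adjoint and positive semidefinite on $L^2(a_k\pi)$. It therefore dominates its square, which means that $\int(K_kg)^2/a_k\,d\pi\le\langle g,K_kg\rangle_\pi$.

Since $1\wedge e^{s+t}\ge(1\wedge e^s)(1\wedge e^t)$, we have $K_n\ge K_kK_{n-k}$ as kernels. Reversibility gives
$$
\begin{aligned}
\mathcal E(P_n,g)&\ge\frac12\int\pi(dy)K_k(y,dx)K_{n-k}(y,dx')\{g(x)-g(x')\}^2\\
&\ge\frac\tau2\int\Big\{K_k(g^2)-\frac{(K_kg)^2}{a_k}\Big\}d\pi\ \ge\ \frac\tau2\,\mathcal E(P_k,g).
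\end{aligned}
$$
The second step minimises the integral in $x$ over the value of $g(x')$ and uses $a_{n-k}\ge\tau$. This proves (11).

Let $d=\lceil n/2\rceil$ and set
$$
S=\sum_{k=0}^{d-1}\frac{2(d-k)}{d(d+1)}\tilde Q^k,\qquad S'=\frac1{d+1}\sum_{k=0}^d\tilde Q^k,\qquad m=\frac d2 .
$$
Comparing coefficients shows that this triple is admissible. Both $S$ and $SS'$ involve only powers up to $2d-1\le n$.

With $\beta$ as in the previous proof, Lemma 1, (6) and (11) give $B\le(4/\tau)\log(e/\tau^2)\,\mathcal E(P_n,g)$. Lemma 3 applies with $G=E$. Since $n\le4m$, (3) yields
$$
\mathcal E(R_n,g)\le4\,\mathcal E(R_m,g)\le(16C_\tau/\tau)\,\mathcal E(P_n,g).
$$
Finally, $P_1$ is positive semidefinite, and $1-(1-t)^n\le1\wedge nt\le2nt/(1+nt)$ on $[0,1]$. Hence $\mathcal E(P_1^n,g)\le2\,\mathcal E(R_n,g)$. ∎

**Proof of Theorem 3.** We write $\lesssim$ for an inequality up to a universal constant.

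*Part (i).* Take $\beta=2$ and $\theta=1/4$. Let $S_i,u_i,v_i,B_i,\mathcal N_i,\chi_i$ be the objects of Section A.1 for the geometric triple with $m=2^i$. Lemma 1 and (6) give
$$
\Sigma:=\sum_{i<J}B_i\le2J\,\mathcal E(P^\star,g).
$$

Comparing geometric probabilities shows that $S_i\le2S_{i+1}$, and so $u_i\le2u_{i+1}$. Hence $\mathcal N_i(v_{i+1}-v_i)\le2B_i+4B_{i+1}$. By Lemma 2, the functions $H_i=\chi_i\,(v_{i+1}-v_i)$, for $0\le i\le J-2$, satisfy
$$
\sum_i\big\{2^i\mathcal D(H_i)+\|H_i\|^2\big\}\lesssim\Sigma. \tag{12}
$$

Define
$$
\hat v=v_0+\sum_iH_i,\qquad \Xi(x)=\int_0^\infty\{\hat v(x,w)-g(x)\}^2e^{-w}dw .
$$
By (7), $u_0\phi\ge1/4$ for $w\ge0$. Applying Cauchy–Schwarz to the $J$ terms of $\hat v-g$ and using (12),
$$
\pi(\Xi)\lesssim J\Sigma. \tag{13}
$$

Consider a transition from $z=(x,w)$ to $z'=(y,w')$ with $w,w'\ge0$ and $m(x,y)=2^j$. By (4) and (7), $u_i\ge1/4$ at both endpoints for all $i\le j$. The first $j$ differences telescope, so $\hat v=v_j+\sum_{i\ge j}H_i$ at both endpoints. Since $1+\sum_{i\ge j}2^{j-i}\le3$, Cauchy–Schwarz gives
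$$
2^j(\nabla\hat v)^2\le3\Big\{16\cdot2^ju_j(z)u_j(z')(\nabla v_j)^2+\sum_{i\ge j}2^i(\nabla H_i)^2\Big\}.
$$
Bound the right side by its sum over all scales, and integrate. By (12),
$$
\int_{w,w'\ge0}\nu(dz)\tilde Q(z,dz')\,m(x,y)(\nabla\hat v)^2\lesssim\Sigma. \tag{14}
$$

It remains to remove $w$. Let $h(w)=(1-|w-1|)_+$, a probability density on $[0,2]$, and set $\bar v(x)=\int h(w)\hat v(x,w)\,dw$. Jensen's inequality gives $\|g-\bar v\|_\pi^2\le e^2\pi(\Xi)$. By reversibility of $P_1$,
$$
\mathcal E_{\rm loc}(\bar v)\le\int_{\ell\ge0}\pi(dx)Q(x,dy)\,m(x,y)\{\bar v(y)-\bar v(x)\}^2 . \tag{15}
$$
For $\ell=\ell(x,y)\ge0$, write $\bar v(y)-\bar v(x)=T_1+T_2$, where
$$
T_1=\int h(w)\{\hat v(y,w+\ell)-\hat v(x,w)\}\,dw,\qquad
T_2=\int\{h(w)-h(w-\ell)\}\{\hat v(y,w)-g(y)\}\,dw .
$$
By Jensen's inequality and (14), the contribution of $T_1^2$ to (15) is $\lesssim\Sigma$.

The function $h(w)-h(w-\ell)$ is supported in $[0,2+\ell]$ and bounded by $1\wedge\ell$. Therefore
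$$
T_2^2\le e^{2+\ell}(1\wedge\ell)^2\,\Xi(y)\lesssim e^\ell(1-e^{-\ell})^2\,\Xi(y).
$$
By (1), the factor $e^\ell$ reverses the transition, and $1-e^{-\ell}$ is the rejection probability of the reversed move. By (4), the contribution of $T_2^2$ to (15) is thus
$$
\lesssim\int m(y)\,r(y)\,\Xi(y)\,\pi(dy)\le\pi(\Xi).
$$
Together with (13), this gives
$$
\|g-\bar v\|_\pi^2+\mathcal E_{\rm loc}(\bar v)\lesssim J\Sigma\lesssim J^2\mathcal E(P^\star,g).
$$

*Part (ii).* For any $f$ and $v$ in $L^2(\pi)$,
$$
\langle g,f\rangle_\pi=\langle g,f-v\rangle_\pi+\frac12\int\pi(dx)P_1(x,dy)\{\hat g(y)-\hat g(x)\}\{v(y)-v(x)\}.
$$
Apply Cauchy–Schwarz, use $1/m(x,y)\le1/m(x)+1/m(y)$, and minimise over $v$ using (i). This gives
$$
\langle g,f\rangle_\pi^2\le\Big\{\|g\|_\pi^2+\int\frac{\Gamma_g}{m}\,d\pi\Big\}\,CJ^2\,\mathcal E(P^\star,f),
$$
and (2) proves the claim.

*Part (iii).* Let $\varphi(z)=1\wedge e^w$, which lies in $L^2(\nu)$, and let $\omega(t)=1-(1+t)e^{-t}$. For $t\ge0$, direct calculation gives
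$$
\int\{\varphi(w)-\varphi(w-t)\}^2e^{-w}dw=2\omega(t),\qquad
\tfrac12(1-e^{-t})^2\le\omega(t)\le(1-e^{-t})^2 .
$$
Counting only transitions which decrease $w$, we obtain
$$
\langle\varphi,(I-\tilde Q^k)\varphi\rangle=2\,\mathrm E_\pi\,\omega\{\max(0,-\Lambda_k)\}.
$$
Since $1-t^k\le k(1-t)$ on $[-1,1]$, the left side is at most $k$ times its value at $k=1$. It follows that
$$
\mathrm E_\pi\big(1-1\wedge e^{\Lambda_k}\big)^2\le2k\,\pi(r).
$$
The inequalities of Markov and Jensen now give $\pi(\bar a_{2^i}<\frac12)\le8\cdot2^i\pi(r)$. If $m(x)<2^{J-1}$, one of the conditions in (4) fails at the next scale. Hence
$$
\frac1{m(x)}\le2^{1-J}+2r(x)+\sum_{i=1}^{J-1}2^{1-i}\,\mathbf 1\{\bar a_{2^i}(x)<\tfrac12\}.
$$
Integration proves (iii). ∎

### A.3 Proofs for variable selection

**Proof of Corollary 1.** The proposals $q_{\eta(s)}$ form a semigroup. They are reversible and positive semidefinite for the product measure with marginals $\alpha_j/(\alpha_j+\delta_j)$. Put $R=(I-L)^{-1}$. On centred functions, $(I-R)^{-1}=I+(-L)^{-1}$. By (2), both bounds in (i) therefore follow from $\mathcal E(R,\cdot)\le C'\mathcal E(P,\cdot)$.

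For (i), apply Theorem 2 with $Q=q_{\eta(1/n)}$, so that $P_k=P_{\eta(k/n)}$. As $n\to\infty$, we have $n(I-P_1)\to-L$ entrywise, and hence $R_n\to R$.

For (ii), let $m=\sum_j(\alpha_j+\delta_j)$. Let $Q$ choose $j$ with probability $(\alpha_j+\delta_j)/m$ and redraw $\gamma_j$ from the product measure. Then $q_{\eta(s)}=e^{sm(Q-I)}$, so
$$
\int_0^\infty e^{-s}q_{\eta(s)}\,ds=\mathrm E\,Q^{N_m}.
$$
The Hastings ratio does not depend on $s$, so $P=\bar P_m$. Also $m(I-P_1)=-L$, so $R_m=R$. Theorem 1(i) applies.

For (iii), let $T=C_\tau(1+1/\lambda)$ and let $\epsilon$ be the last term in the statement. Theorem 1(ii) gives
$$
\operatorname{Var}_\pi(g)\le T\,\mathcal E(P,g)+\epsilon .
$$
Each $P_{\eta(s)}$ is positive semidefinite, as in the proof of Theorem 2, and hence so is $P$. Thus
$$
\operatorname{Var}_\pi(Pg)\le\operatorname{Var}_\pi(g)-\mathcal E(P,g)\le(1-1/T)\operatorname{Var}_\pi(g)+\epsilon/T .
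$$
Iterate, using $\operatorname{osc}(Pg)\le\operatorname{osc}(g)$. ∎

**Proof of Corollary 2.** The identification of $P^\star$ with the stated algorithm follows as in the previous proof.

Fix $j$ and $\gamma_{-j}$, and let $c=\pi(\gamma_j=1\mid\gamma_{-j})$. Suppose that $c\ge\mu_j$; the other case is symmetric. Only a deletion can be rejected. Given $j$ and $\gamma_{-j}$, a deletion is proposed with probability $c(1-\mu_j)$, and it is then rejected with probability $(c-\mu_j)/\{c(1-\mu_j)\}$. The mean squared rejection probability is therefore
$$
\frac{(c-\mu_j)^2}{c(1-\mu_j)}\le2\int_{\mu_j}^c\frac{c-s}{s(1-s)}\,ds=2\,\mathrm{KL}(c\,\|\,\mu_j).
$$
The posterior mean of $\mathrm{KL}(c\,\|\,\mu_j)$ is $\mathrm{MI}(\gamma_j;\gamma_{-j})+\mathrm{KL}(\psi_j\,\|\,\mu_j)$. Averaging over $j$ gives $\pi(r)\le2\mathcal I(\mu)/p$. Since $2^{J-1}\ge p$, Theorem 3(iii) proves the first claim.

Finally, $p(I-P_1)=-L$ implies that $\pi(\Gamma_g)=p\,\sigma^2(g)$. As $m(\gamma)\ge1$, the definition of $\kappa_g$ gives
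$$
\int\frac{\Gamma_g}{m}\,d\pi\le\kappa_g\,\pi(\Gamma_g)\int\frac{d\pi}m+\frac{\pi(\Gamma_g)}p
\le\big[\kappa_g\{1+32J\,\mathcal I(\mu)\}+1\big]\sigma^2(g).
$$
Theorem 3(ii) completes the proof. ∎
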